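\documentclass[10pt]{amsart}

\usepackage{amssymb, amsmath}
\usepackage[colorlinks,linkcolor={blue},citecolor={blue},urlcolor={red}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\e}{\varepsilon}
\renewcommand{\O}{\Omega}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}

\begin{document}

\title[Strict positivity of second order chaos]{A note on the optimal
probability of strict positivity for second order Rademacher chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We show that a non-zero second order Rademacher chaos is strictly positive
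with probability at least $\frac18$, and we find all cases of equality. This
gives the optimal constant in an estimate of Veraar. As an application we
obtain the sharp lower bound $\frac12\max\{\kappa,2\}^{-d}$ for non-zero
centered multilinear polynomials of degree $d\leq 3$ in independent symmetric
random variables with kurtosis at most $\kappa$. For Rademacher variables this
formula fails in every degree $d\geq 8$.
\end{abstract}

\maketitle

\section{Introduction}

In this note we determine the smallest possible value of $\P(Q>0)$, where
\begin{equation}\label{eq:chaos}
Q=\sum_{1\leq i<j\leq n} a_{ij}r_ir_j .
\end{equation}
Here $(r_i)_{i\geq1}$ is a Rademacher sequence and the real numbers $a_{ij}$
are not all zero. Questions of this type go back to Burkholder \cite{Bu}, and
lower bounds for $\P(Q\geq0)$ are needed in quadratic optimization
\cite{BNR,HLNZ}. Improving the constant $\frac1{87}$ of \cite{HLNZ}, Veraar
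\cite[Proposition 3.2]{Ve} proved that
\begin{equation}\label{eq:veraar}
\P(Q\geq 0)\geq \P(Q>0)\geq \frac{2\sqrt3-3}{15}\approx 0.031 .
\end{equation}
His estimate remains valid if the $r_i$ are replaced by i.i.d.\ symmetric
random variables $\xi_i$ with $\E\xi_i^2=1$ and $\E\xi_i^4\leq3$. For
Rademacher variables the best bound we know of in the literature is
$\frac12-\frac12\sqrt{1-e^{-2}}\approx0.035$, due to Dvo\v{r}\'ak and Klein
\cite[Theorem 1.4]{DK}. It results from inserting the inequality
$\|Q\|_2\leq e\|Q\|_1$ of Ivanisvili and Tkocz \cite{IT} into
\cite[Corollary 2.2]{Ve}. That route cannot lead further than
$\frac12-\frac14\sqrt3\approx0.067$, because $\|Q\|_2=2\|Q\|_1$ for
$Q=(r_1+r_2)(r_3+r_4)$.

We will prove that the optimal lower bound for $\P(Q>0)$ is $\frac18$, and we
will list the chaoses which attain it. In the special case $a_{ij}=a_ia_j$,
Oleszkiewicz \cite{Ol} obtained $\frac1{10}$, and the sharp value $\frac18$ was
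established in \cite[Theorem 1.2]{DK} by a computer-aided argument. The proof
given here covers all coefficients and can be checked by hand. It rests on a
sharp inequality for even functions with small support on the discrete cube.

The final section contains applications. We extend the result to independent
symmetric random variables and to polynomials of degree at most three, again
with optimal constants. Under Veraar's assumptions on the $\xi_i$, the best
lower bound for the probability of strict positivity turns out to be
$\frac1{18}$. We also treat Rademacher sums in Hilbert space. The best lower
bound for $\P(Q\geq0)$ is not determined here. We show that it is smaller than
$\frac{47}{256}$ and that no chaos attains it.

\section{Probability lower bounds}

The main result is the following sharp form of the second inequality in
\eqref{eq:veraar}.

\begin{theorem}\label{thm:main}
Let $Q$ be as in \eqref{eq:chaos}, with not all $a_{ij}$ equal to zero. Then
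\begin{equation}\label{eq:main}
\P(Q>0)\geq\frac18 .
\end{equation}
Equality holds if and only if, after permuting the $r_i$ and changing some of
their signs,
\begin{equation}\label{eq:extremal}
Q=a(r_1r_2+r_3r_4)+b(r_1r_3+r_2r_4)+c(r_1r_4+r_2r_3),
\end{equation}
where $a,b,c\geq0$ are not all zero and satisfy $a\leq b+c$, $b\leq a+c$ and
$c\leq a+b$.
\end{theorem}

Replacing $Q$ by $-Q$ gives $\P(Q<0)\geq\frac18$ as well. Each of the extremal
chaoses vanishes with probability at least $\frac12$, so it matters that the
event in \eqref{eq:main} is $\{Q>0\}$ and not $\{Q\geq0\}$.

We need some notation. Let $\O_n=\{-1,1\}^n$ carry the uniform probability
measure, so that the coordinates $x_1,\dots,x_n$ are independent Rademacher
variables. Two points are neighbours if they differ in exactly one coordinate.
The norm of $L^2(\O_n)$ is written $\|\cdot\|_2$. Every real function on
$\O_n$ has a Walsh expansion $f=\sum_S\hat f(S)x^S$, where
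$S\subseteq\{1,\dots,n\}$ and $x^S=\prod_{i\in S}x_i$. Put
\[
\partial_if=\tfrac12\big(f|_{x_i=1}-f|_{x_i=-1}\big)
=\sum_{S\ni i}\hat f(S)x^{S\setminus\{i\}}
\]
and
\begin{equation}\label{eq:dirichlet}
\D(f,g)=\sum_{i=1}^n\E(\partial_if\,\partial_ig)
=\sum_S|S|\hat f(S)\hat g(S),\qquad \D(f)=\D(f,f).
\end{equation}
We call $f$ even if $f(-x)=f(x)$ for all $x$. In that case $\hat f(S)=0$
whenever $|S|$ is odd, and therefore
\begin{equation}\label{eq:poincare}
\D(f)\geq2\|f\|_2^2-2(\E f)^2 ,
\end{equation}
with equality if and only if $\hat f(S)=0$ for all $|S|>2$.

We will see that the positive part $f$ of $Q$ satisfies
$\D(f)\leq2\|f\|_2^2$. The idea of playing such an upper bound against
\eqref{eq:poincare} is due to Lata{\l}a and Oleszkiewicz \cite{LO}, who used
it for norms of Rademacher sums. In order two, \eqref{eq:poincare} is too weak
to give any information, and we replace it by the next result.

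\begin{proposition}\label{prop:FK}
Let $f:\O_n\to[0,\infty)$ be even and assume that $0<\P(f>0)\leq\frac18$. Then
\begin{equation}\label{eq:FK}
\D(f)\geq2\|f\|_2^2 .
\end{equation}
Equality holds if and only if, after permuting the coordinates and changing
some of their signs, $f$ is a positive multiple of the indicator function of
$\{x_1=x_2=x_3=x_4\}$.
\end{proposition}

Lower bounds for $\D(f)/\|f\|_2^2$ in terms of the size of the support are
known as Faber--Krahn inequalities. Without the evenness assumption they have
been studied on the cube in \cite{BLL,FT,Sa}. For indicator functions,
\eqref{eq:FK} follows from the isoperimetric inequality for antipodal sets of
Ellis and Leader \cite{EL}. We do not use these results.

The proof requires two lemmas. For $\beta\in[0,1]$ let
\[
\Gamma(\beta)=\sup\E(L^2\one_B),
\]
where the supremum is over all $n$, all $L=\sum_{j=1}^nb_jx_j$ with
$\sum_{j=1}^nb_j^2=1$, and all $B\subseteq\O_n$ with $\P(B)\leq\beta$.

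\begin{lemma}\label{lem:linear}
One has $\Gamma(\frac1{12})\leq\frac12$ and $\Gamma(\frac5{24})<\frac34$.
\end{lemma}

\begin{proof}
Let $L$ be as above. Since $\E L^4=3-2\sum_jb_j^4\leq3$, the Cauchy--Schwarz
inequality gives $\E(L^2\one_B)\leq\sqrt{3\P(B)}$. This proves the first
estimate.

For the second one we start from
\begin{equation}\label{eq:charfn}
\E\cos(\sqrt3L)=\prod_{j=1}^n\cos(\sqrt3b_j)\leq e^{-3/2}.
\end{equation}
If $\sqrt3|b_j|\leq\frac\pi2$ for all $j$, this follows from
$0\leq\cos u\leq e^{-u^2/2}$ for $|u|\leq\frac\pi2$. Otherwise, since
$\frac{\pi^2}2>3$, there is exactly one $j$ with $\sqrt3|b_j|>\frac\pi2$. As
$\sqrt3|b_j|<\pi$, the corresponding factor is negative. The other factors are
non-negative, so the product is at most zero.

Next, the even function $u\mapsto\cos u+\frac{\sin1}2u^2$ has derivative
$u(\sin1-\frac{\sin u}u)$. The quotient $\frac{\sin u}{u}$ decreases on
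$(0,\pi]$ and is at most $\frac1\pi<\sin1$ for $u\geq\pi$. Hence the function
attains its minimum at $u=1$. Since $\cos1+\frac{\sin1}2>0.96$ and
$\frac{\sin1}2<0.43$, we get $\cos u\geq0.96-0.43u^2$ for all real $u$. Thus
\[
\cos(\sqrt3L)\geq-\one_B+(0.96-1.29L^2)\one_{B^c}.
\]
If $\P(B)\leq\frac5{24}$, then taking expectations and using
\eqref{eq:charfn} gives
\[
1.29\,\E(L^2\one_{B^c})\geq0.96-1.96\cdot\tfrac5{24}-e^{-3/2}
>0.96-0.409-0.224=0.327 .
\]
Therefore $\E(L^2\one_{B^c})>0.253$, and so $\Gamma(\frac5{24})\leq0.747$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $f$ be an even function on $\O_n$ such that
$\P(\partial_if\neq0)\leq\beta$ for all $i$. Then
\[
\D(f)\geq\frac{4\big(1-\P(f\neq0)\big)}{1+\Gamma(\beta)}\,\|f\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $W=\sum_{|S|=2}\hat f(S)^2$ and $B_i=\{\partial_if\neq0\}$. The linear
part of $\partial_if$ is $L_i=\sum_{j\neq i}\hat f(\{i,j\})x_j$. By
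orthogonality and the Cauchy--Schwarz inequality,
\[
\|L_i\|_2^2=\E(L_i\one_{B_i}\partial_if)
\leq\Gamma(\beta)^{\frac12}\|L_i\|_2\|\partial_if\|_2 .
\]
Hence $\|L_i\|_2^2\leq\Gamma(\beta)\|\partial_if\|_2^2$, and summing over $i$
gives $2W\leq\Gamma(\beta)\D(f)$. Because $f$ is even, it follows that
\[
\big(1+\Gamma(\beta)\big)\D(f)\geq\D(f)+2W
=4W+\sum_{|S|\geq4}|S|\hat f(S)^2\geq4\big(\|f\|_2^2-(\E f)^2\big).
\]
It remains to use $(\E f)^2\leq\P(f\neq0)\|f\|_2^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:FK}]
Let $p=\P(f>0)$. For each $i$ consider the following functions of the other
$n-1$ coordinates:
\[
M_i=\max\{f|_{x_i=1},\,f|_{x_i=-1}\},\qquad
m_i=\min\{f|_{x_i=1},\,f|_{x_i=-1}\}.
\]
This is the usual compression in direction $i$ (cf.\ \cite[Lemma 6]{BLL}).
Since $f$ is even, reversing the signs of the other coordinates interchanges
the two restrictions of $f$. Consequently \emph{both $M_i$ and $m_i$ are
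even}. Moreover,
\begin{equation}\label{eq:supports}
\P(M_i>0)+\P(m_i>0)=2p\leq\tfrac14 .
\end{equation}

First assume that $\P(M_i>0)\leq\frac5{24}$ for all $i$. The function
$\partial_if$ vanishes wherever $M_i$ does, so Lemmas \ref{lem:linear} and
\ref{lem:gap} give
\[
\D(f)>\frac{4\cdot\frac78}{1+\frac34}\,\|f\|_2^2=2\|f\|_2^2 .
\]

In the remaining case we may assume that $\P(M_n>0)>\frac5{24}$. Write $M=M_n$
and $m=m_n$. By \eqref{eq:supports} we have $\P(m>0)<\frac1{24}$, and hence
$\P(\partial_jm\neq0)\leq2\P(m>0)<\frac1{12}$ for all $j<n$. Applying the two
lemmas to $m$, we obtain
\begin{equation}\label{eq:min}
\D(m)\geq\frac{4\cdot\frac{23}{24}}{1+\frac12}\,\|m\|_2^2
=\Big(2+\frac12+\frac1{18}\Big)\|m\|_2^2 .
\end{equation}

Let $g=f|_{x_n=1}$ and $h=f|_{x_n=-1}$, so that $M+m=g+h$ and $M-m=|g-h|$.
The inequality $\big||s|-|t|\big|\leq|s-t|$ shows that
$\D(|g-h|)\leq\D(g-h)$. By the parallelogram law this means that
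\begin{equation}\label{eq:compress}
\D(M)+\D(m)\leq\D(g)+\D(h).
\end{equation}
The inequality is strict if $g-h$ is positive at some point and negative at
one of its neighbours. Directly from the definitions,
\[
2\D(f)=\D(g)+\D(h)+\tfrac12\|M-m\|_2^2,\qquad
2\|f\|_2^2=\|M\|_2^2+\|m\|_2^2 .
\]
Put $N=\|m\|_2^2+\|M-m\|_2^2$, which is positive since $f\neq0$. Two
applications of the Cauchy--Schwarz inequality, together with
\eqref{eq:supports}, give
\begin{equation}\label{eq:CS}
\begin{aligned}
\E M&=\E m+\E(M-m)\\
&\leq\P(m>0)^{\frac12}\|m\|_2+\P(M>0)^{\frac12}\|M-m\|_2
\leq(2pN)^{\frac12}.
\end{aligned}
\end{equation}
We now use \eqref{eq:compress}, then \eqref{eq:poincare} for $M$ and
\eqref{eq:min} for $m$, and finally \eqref{eq:CS}:
\begin{equation}\label{eq:chain}
\begin{aligned}
2\D(f)-4\|f\|_2^2
&\geq\big(\D(M)-2\|M\|_2^2\big)+\big(\D(m)-2\|m\|_2^2\big)
+\tfrac12\|M-m\|_2^2\\
&\geq-2(\E M)^2+\tfrac12N+\tfrac1{18}\|m\|_2^2\\
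&\geq\big(\tfrac12-4p\big)N+\tfrac1{18}\|m\|_2^2\geq0 .
\end{aligned}
\end{equation}
This proves \eqref{eq:FK}.

Suppose that equality holds in \eqref{eq:FK}. Then we are in the second case
and every step of \eqref{eq:chain} is an equality. Thus $p=\frac18$ and $m=0$,
and the set $B=\{M>0\}$ has probability $\frac14$. Equality in \eqref{eq:CS}
shows that $M$ is constant on $B$. Equality in \eqref{eq:poincare} then shows
that
\[
\one_B=\tfrac14+\sum_{1\leq i<j\leq n-1}b_{ij}x_ix_j .
\]
Each $b_{ij}=\partial_i\partial_j\one_B$ is an integer multiple of $\frac14$,
and $\sum b_{ij}^2=\frac3{16}$ by Parseval's identity. Hence
$4\cdot\one_B=1+\chi_1+\chi_2+\chi_3$, where the $\chi_k$ are of the form
$\pm x_ix_j$ and belong to three different pairs $\{i,j\}$. The left-hand side
takes only the values $0$ and $4$, which forces $\chi_1\chi_2\chi_3=1$
identically. So the three pairs form a triangle, and after a permutation and
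sign changes $B=\{x_1=x_2=x_3\}$.

Since $m=0$, the set $B$ is the disjoint union of $C=\{g>0\}$ and
$-C=\{h>0\}$. By equality in \eqref{eq:compress}, no point of $C$ has a
neighbour in $-C$. Therefore $C$ is one of the two connected components
$\{x_1=x_2=x_3=1\}$ and $\{x_1=x_2=x_3=-1\}$ of $B$. After changing the sign
of $x_n$ if necessary, $f$ is a positive multiple of the indicator function of
$\{x_1=x_2=x_3=x_n\}$.

Conversely, the indicator function of $\{x_1=x_2=x_3=x_4\}$ is
\[
f=\frac18\Big(1+\sum_{1\leq i<j\leq4}x_ix_j+x_1x_2x_3x_4\Big),
\]
and $\D(f)=\frac{12+4}{64}=2\|f\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Regard $Q$ as a function on $\O_n$ and let $f=Q_+=\max\{Q,0\}$. Then $f$ is
even, and $f\neq0$ because $Q$ is centered and non-zero. For real $s$ and $t$
we have $(s_+-t_+)^2\leq(s_+-t_+)(s-t)$, with strict inequality if $st<0$.
Together with \eqref{eq:dirichlet} this gives
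\begin{equation}\label{eq:sub}
\D(f)\leq\D(f,Q)=2\E(fQ)=2\|f\|_2^2 .
\end{equation}
Assume that $\P(Q>0)\leq\frac18$. By Proposition \ref{prop:FK}, equality must
hold in both \eqref{eq:FK} and \eqref{eq:sub}, and after a permutation and
sign changes
\begin{equation}\label{eq:posset}
\{Q>0\}=\{x_1=x_2=x_3=x_4\}.
\end{equation}
This set has probability exactly $\frac18$, and \eqref{eq:main} follows.

To identify $Q$, note that every point with $x_1x_2x_3x_4=-1$ lies outside the
set \eqref{eq:posset} and has a neighbour in it. Equality in \eqref{eq:sub}
shows that $Q$ vanishes at all these points. In other words,
$Q=x_1x_2x_3x_4Q$. Comparing Walsh coefficients, we find that $a_{ij}=0$
unless $i,j\leq4$, and that $a_{12}=a_{34}$, $a_{13}=a_{24}$ and
$a_{14}=a_{23}$. So $Q$ has the form \eqref{eq:extremal} with real $a,b,c$.

Any function of this form vanishes on $\{x_1x_2x_3x_4=-1\}$. The rest of the
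cube splits into four sets of probability $\frac18$, on which it takes the
values
\[
2(a+b+c),\qquad2(a-b-c),\qquad2(b-a-c),\qquad2(c-a-b).
\]
The first of these sets is $\{x_1=x_2=x_3=x_4\}$. Hence \eqref{eq:posset}
holds if and only if the first value is positive and the other three are not.
Adding the last three inequalities in pairs gives $a,b,c\geq0$, so these are
exactly the conditions in the theorem.
\end{proof}

\section{Applications}

We first pass to general symmetric random variables. No integrability is
needed, since only the size of the atom at zero plays a role.

\begin{theorem}\label{thm:symmetric}
Let $d\in\{1,2,3\}$ and $\delta\in(0,1]$. Let $\xi_1,\dots,\xi_n$ be
independent symmetric random variables with $\P(\xi_i\neq0)\geq\delta$, and let
\begin{equation}\label{eq:poly}
X=\sum_{1\leq|S|\leq d}a_S\prod_{i\in S}\xi_i ,
\end{equation}
where the real numbers $a_S$ are not all zero. Then
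\begin{equation}\label{eq:symmetric}
\P(X>0)\geq\tfrac12\min\big\{\delta,\tfrac12\big\}^d .
\end{equation}
For all such $d$ and $\delta$, equality is attained by a homogeneous
polynomial in i.i.d.\ random variables.
\end{theorem}

\begin{proof}
We begin with Rademacher variables, for which the claim is
$\P(X>0)\geq2^{-d-1}$. Regard $X$ as a function on $\O_n$ and write $X=Q+R$,
where $Q$ consists of the terms of degree two and $R$ is odd.

Suppose that $Q=0$. Choose a set $S$ of maximal size with $a_S\neq0$. However
the coordinates outside $S$ are fixed, $X$ is a non-zero function of the
coordinates in $S$. This gives the standard bound $\P(X\neq0)\geq2^{-d}$, and
the claim follows because $X$ is odd.

Suppose that $Q\neq0$. If $d=2$, let $x_0$ be a further independent sign. Then
$X(x)$ has the same distribution as $X(x_0x)=Q(x)+x_0R(x)$, which is a
non-zero second order chaos, and Theorem \ref{thm:main} applies. If $d=3$, then
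$X(x)+X(-x)=2Q(x)$ shows that $2\P(X>0)\geq\P(Q>0)\geq\frac18$.

In the general case we may assume that $\delta\leq\frac12$. Let
$p_i=\P(\xi_i\neq0)$, and let $\rho_i$ be distributed as $|\xi_i|$ conditioned
on $\xi_i\neq0$. By a random choice independent of $\rho_i$, define a pair
$(\alpha_i,\alpha_i')$ as follows. If $p_i\leq\frac12$, it equals
$(\rho_i/2,\rho_i/2)$ with probability $2p_i$, and $(0,0)$ otherwise. If
$p_i>\frac12$, it equals $(\rho_i/2,\rho_i/2)$ with probability $2-2p_i$, and
$(\rho_i,0)$ otherwise. Take these pairs independent of each other and of $2n$
independent Rademacher variables $r_i,r_i'$. In both cases
$\alpha_ir_i+\alpha_i'r_i'$ has the distribution of $\xi_i$, and
$\P(\alpha_i\neq0)\geq2\delta$. We may thus assume that
$\xi_i=\alpha_ir_i+\alpha_i'r_i'$.

Fix $S$ with $a_S\neq0$. Conditionally on the pairs $(\alpha_i,\alpha_i')$,
the variable $X$ is a polynomial of the form \eqref{eq:poly} in the $2n$
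signs. The coefficient of $\prod_{i\in S}r_i$ is $a_S\prod_{i\in S}\alpha_i$,
and it is non-zero with probability at least $(2\delta)^d$. By the Rademacher
case,
\[
\P(X>0)\geq(2\delta)^d\,2^{-d-1}=\tfrac12\delta^d .
\]

For $\delta\leq\frac12$, equality holds for $X=\xi_1\cdots\xi_d$ whenever
$\P(\xi_i\neq0)=\delta$ for all $i$. For $\delta\geq\frac12$ it holds for
$X=\prod_{j=1}^d(r_{2j-1}+r_{2j})$.
\end{proof}

The case $d=2$, $\kappa=3$ of the next result shows that, under the
assumptions of \cite{Ve}, the constant $0.031$ in \eqref{eq:veraar} can be
raised to $\frac1{18}$ and no further.

\begin{corollary}\label{cor:kurtosis}
Let $d\in\{1,2,3\}$ and $\kappa\geq1$. Let $\xi_1,\dots,\xi_n$ be independent
symmetric random variables with $\E\xi_i^2=1$ and $\E\xi_i^4\leq\kappa$. Let
$X$ be as in \eqref{eq:poly}, with not all $a_S$ equal to zero. Then
\[
\P(X>0)\geq\frac1{2\max\{\kappa,2\}^d}.
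\]
For all such $d$ and $\kappa$, equality is attained by a homogeneous
polynomial in i.i.d.\ random variables.
\end{corollary}

\begin{proof}
Since $1=(\E\xi_i^2)^2\leq\kappa\,\P(\xi_i\neq0)$, Theorem
\ref{thm:symmetric} applies with $\delta=1/\kappa$. For $\kappa\geq2$ equality
holds for $X=\xi_1\cdots\xi_d$, where $\xi_i$ takes each of the values
$\pm\sqrt\kappa$ with probability $\frac1{2\kappa}$ and is zero otherwise. For
$\kappa\leq2$ it holds for $X=\prod_{j=1}^d(r_{2j-1}+r_{2j})$.
\end{proof}

One might expect the same formulas in every degree. This is not the case.

\begin{remark}\label{rem:degree}
For every $d\geq8$ there is a non-zero polynomial $X$ of the form
\eqref{eq:poly} in Rademacher variables with $\P(X>0)<2^{-d-1}$. We do not
know whether \eqref{eq:symmetric} holds for $4\leq d\leq7$.
\end{remark}

\begin{proof}
Let $k=\frac12(r_1+\dots+r_{14})$ and
\[
Y=\tfrac1{576}\,k^2(k^2-4)(k^2-9)(k^2-25).
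\]
For $|k|=1,4,6,7$ the values of $Y$ are $-1$, $-21$, $594$ and $3675$
respectively, and $Y=0$ otherwise. Hence
\[
2^{13}\,\E Y=-3003-21\cdot364+594\cdot14+3675=1344>0 .
\]
After reduction by $r_i^2=1$, the variable $X=Y-\E Y$ is a non-zero polynomial
of the form \eqref{eq:poly} with $d=8$, and
\[
\P(X>0)\leq\P(|k|\geq6)=\frac{30}{2^{14}}<2^{-9}.
\]
Multiplication by $1+r$, with a new sign $r$, raises the degree by one, keeps
the mean equal to zero and halves $\P(X>0)$. This gives all $d>8$.
\end{proof}

We turn to vector-valued sums. The next result improves
\cite[Corollary 3.4]{Ve} and \cite[Theorem 1.4]{DK}, and its first inequality
extends \cite[Theorem 1.2]{DK} from the real line to Hilbert spaces. Pairwise
orthogonal vectors have to be excluded, since for them the norm of the sum is
constant.

\begin{corollary}\label{cor:hilbert}
Let $H$ be a real Hilbert space and let $a_1,\dots,a_n\in H$ be vectors which
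are not pairwise orthogonal. Put $\sigma=(\sum_{i=1}^n\|a_i\|^2)^{\frac12}$.
Then
\[
\P\Big(\Big\|\sum_{i=1}^nr_ia_i\Big\|>\sigma\Big)\geq\frac18
\qquad\text{and}\qquad
\P\Big(\Big\|\sum_{i=1}^nr_ia_i\Big\|<\sigma\Big)\geq\frac18 .
\]
The first estimate is sharp if $\dim H\geq1$, and the second if $\dim H\geq3$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to $Q$ and $-Q$, where
\[
Q=\Big\|\sum_{i=1}^nr_ia_i\Big\|^2-\sigma^2
=2\sum_{1\leq i<j\leq n}\lb a_i,a_j\rb r_ir_j .
\]
For four equal non-zero vectors, $Q$ has the form \eqref{eq:extremal} with
$a=b=c>0$. For the four vertices of a regular tetrahedron centered at the
origin, the same is true of $-Q$.
\end{proof}

Finally we consider the first probability in \eqref{eq:veraar}. Let $\theta$
be the infimum of $\P(Q\geq0)$ over all $n$ and all chaoses \eqref{eq:chaos}.
It was conjectured in \cite{BNR} that $\theta=\frac14$. Yuan \cite{Yu}
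observed that $\theta\leq\frac7{32}$, and an example with five vectors in
\cite[Section 7]{DK} gives $\theta\leq\frac3{16}$. By perturbing a variant of
the latter example we show that $\frac3{16}$ is not the answer either.

\begin{proposition}\label{prop:nonstrict}
The infimum $\theta$ is not attained, and
$\frac18\leq\theta<\frac{47}{256}$.
\end{proposition}

\begin{proof}
The lower bound follows from Theorem \ref{thm:main}. Given a chaos $Q$, choose
$\e>0$ such that $Q+\e<0$ wherever $Q<0$. Let $Z$ be the sum of $\ell$ new
Rademacher variables. Then $Q'=Q+\e(1-Z^2/\ell)$ is again a second order
chaos, and $\{Q'\geq0\}\subseteq\{Q\geq0\}$. If $\e(\ell-1)>\max Q$, then
$Q'<0$ on $\{|Z|=\ell\}$. This event has positive probability and is
independent of $Q$, so $\P(Q'\geq0)<\P(Q\geq0)$. Hence $\theta$ is not
attained.

It remains to find a chaos with $\P(Q\geq0)\leq\frac{47}{256}$. Let
$s=r_1+r_2+r_3$, $t=r_4-r_5$ and $z=r_1+\dots+r_9$, and put
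\[
U=2(s^2-1)-t(t-2s),\qquad V=U-\tfrac15(z^2-1).
\]
If $|s|=1$, then $U\leq0$ because $t\in\{-2,0,2\}$. If $|s|=3$, then $U$
equals $24$, $16$ or $0$ according as $st$ is positive, zero or negative. Thus
$\P(U>0)=\frac14\cdot\frac34=\frac3{16}$. Since $z$ is odd, we have $V\leq U$.
On the event $\{r_1=\dots=r_9\}$, which has probability $\frac1{256}$, we have
$U=16$ and $V=0$. Finally, $\E V=2-\frac85>0$. Therefore $Q=V-\E V$ is a
second order chaos with
\[
\P(Q\geq0)\leq\P(V>0)\leq\frac3{16}-\frac1{256}=\frac{47}{256}. \qedhere
\]
\end{proof}

\end{document}
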